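# How Long Expectation Maximization Stays Stuck in Average Reward Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pajarinen and Peltonen showed that expectation maximization (EM) for average reward decentralized POMDPs leaves the action probabilities of finite state controllers unchanged. They assumed aperiodicity, fully stochastic controllers, and reward in every recurrent class. We treat all finite Dec-POMDPs and all controllers. At horizon $H$, one iteration moves each controller distribution that is used in a reachable recurrent class with reward by $O(1/H)$, and we compute the limit of every other update. We then determine how long the former distributions stay stuck. For a fixed problem and fixed initial controllers, changing them by a constant takes $\Omega(H)$ iterations if the controllers are fully stochastic or there is one recurrent class, $\Omega(\log H)$ iterations if every recurrent class has reward, and $\Omega(\log\log H)$ iterations in general. Examples attain all three orders. The lower bounds also hold for discounted EM with $H=1/(1-\gamma)$.

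**Keywords:** Dec-POMDP, average reward, expectation maximization, iteration complexity.

## 1 Introduction

Teams of robots or wireless devices must often cooperate while each member sees only its own noisy observations. Decentralized partially observable Markov decision processes (Dec-POMDPs) model such teams. A common way to plan is to give each agent a finite state controller (FSC), treat the reward as a likelihood, and improve the controllers by expectation maximization (EM) [5,15].

For a team that runs indefinitely, the natural objective is the average reward. Here EM meets an obstacle. Pajarinen and Peltonen [9, Theorem 1] proved that the action probability update is the identity in the infinite-horizon limit. Their theorem requires an aperiodic chain, fully stochastic FSCs, and a nonzero reward probability in every recurrent class. They left open the case where only some classes have reward.

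An implementation uses a large finite horizon $H$ and runs many iterations. A limit theorem for one iteration does not tell whether such a run stays stuck. We answer this question for the FSC distributions used in a reachable recurrent class with reward, which are the ones that determine what is earned inside those classes. Our main result (Theorem 3) gives the *number of iterations needed to change them by a constant*, for a fixed problem and fixed initial FSCs:

| Assumption | Iterations needed | Attained in |
|---|---|---|
| Fully stochastic FSCs, or one recurrent class | $\Omega(H)$ | Example 1 |
| Every recurrent class has reward | $\Omega(\log H)$ | Example 3 |
| None | $\Omega(\log\log H)$ | Example 3 |

For fully stochastic FSCs the first line covers all action probabilities as soon as one reachable class has reward. It thus removes aperiodicity from the theorem of [9], settles the open case, and extends the conclusion from one iteration to $o(H)$ iterations.

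We also give a sharp bound on one step that involves no mixing time (Theorem 1), and the exact limit of every update (Theorem 2). The companion assertion of [9], that FSC transition updates are stuck too, turns out to need a further hypothesis (Example 2).

## 2 Related Work

We discuss EM planning and the sensitivity of Markov chains. For *discounted EM*, Toussaint et al. [15] optimize POMDP controllers, Kumar and Zilberstein [5] treat Dec-POMDPs, Poupart et al. [10] analyze local optima, and Tottori and Kobayashi [14] reduce the cost of an iteration. Furmston and Lever [3] relate EM to preconditioned gradient ascent. For *fully observable problems*, Štrupl et al. [13] prove global convergence of reward-weighted regression, and Brun and Sun [1] give rates for the related success conditioning update. For *average reward EM*, the closest work is [9]. We know of no later result that weakens its assumptions or gives the duration of the effect.

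Three known ideas lie behind our proofs. Splitting a trajectory at returns to a state is standard in gradient estimation [4,7]. The sensitivity of stationary and discounted quantities to relative perturbations can be bounded by the number of states alone [2,8,12], and inequality (6) below is of this kind. Finally, the recurrent and transient visitation measures in Theorem 2 are those of the multichain policy gradient theorem of Lee and Ryu [6].

## 3 Dec-POMDP

There are $N$ agents, a finite set $S$ of world states, and finite sets of actions. Agent $i$ has a finite observation set $O_i$ and an FSC with a finite node set $Q_i$ and a fixed start node. The world starts from $s_0\sim b_0$, moves by $P(s'|s,\boldsymbol a)$, and emits observations by $P(\boldsymbol o|s',\boldsymbol a)$. As in [9], the reward is scaled to a probability $\hat R(s,\boldsymbol a)\in[0,1]$. Put $n=|S|\prod_i|Q_i|$ and $n_i=n/|Q_i|$.

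We call each conditional distribution of an FSC a **row**. The *action row* $(i,q)$ draws the action of agent $i$ in node $q$. The *transition row* $(i,q,o)$ draws its next node after observation $o$. The **entry** $\theta_x(j)$ is the probability of choice $j$ in row $x$. The FSCs are *fully stochastic* if all entries are positive. The distance $\|\theta_x-\theta'_x\|$ is half the $\ell_1$ distance, which bounds the difference in each entry.

### 3.1 Average Reward Dec-POMDP

The **configuration** at time $t$ is $X_t=(\boldsymbol q_{t-1},\boldsymbol o_t,s_t,\boldsymbol q_t,\boldsymbol a_t)$, with the first two components blank at $t=0$. Configurations form a Markov chain. Each determines the reward $\hat R(X_t)$, the rows used at time $t$, and the choices made in them. Let $I_t(x)$ indicate that row $x$ is used at time $t$, and $I_t(x,j)$ that it is used with choice $j$. Then

$$E[I_t(x,j)-\theta_x(j)I_t(x)\mid X_0,\dots,X_{t-1}]=0. \tag{1}$$

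The **average reward** is $\bar J=\lim_{H\to\infty}\frac1H\sum_{t<H}E\hat R(X_t)$.

Let $\Gamma$ be the transition graph of the configurations reachable from the start. "Recurrent class" always means a closed irreducible class of $\Gamma$. These correspond to the reachable recurrent classes of the chain $(s_t,\boldsymbol q_t)$ used in [9]. We need three terms.

- A recurrent class is **rewarding** if it contains a configuration with $\hat R>0$.
- A configuration is **live** if a rewarding class is reachable from it. A row or entry is live if a live configuration uses it.
- A row is **persistent** if it is used in a rewarding class.

**Lemma 1.** *Let the FSCs be fully stochastic and let $B$ be a recurrent class. Every action row is used in $B$. Every configuration whose world state occurs in $B$ has all its successors in $B$.*

*Proof.* Each $X\in B$ has a predecessor in $B$. Replacing the current nodes and actions in $X$ by any others gives another successor of that predecessor, hence another member of $B$. This proves the first claim. The second follows because the successors of $X_t$ depend only on $(s_t,\boldsymbol q_t,\boldsymbol a_t)$. ∎

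Thus, for fully stochastic FSCs with $\bar J>0$, all action rows are persistent.

## 4 Expectation-Maximization Planning

A **horizon prior** is a probability sequence $w_0\ge w_1\ge\cdots$ with finite mean, and its horizon is $H=1/w_0$. The *uniform prior* on $\{0,\dots,H-1\}$ gives the objective of [9] before the limit is taken. The prior $w_T=(1-\gamma)\gamma^T$ gives discounted EM. The likelihood of the binary reward $r=1$ is $J=\sum_Tw_TE\hat R(X_T)$. The tails $\bar w_t=\sum_{T\ge t}w_T$ satisfy $\bar w_0=1$ and $\bar w_{t+u}\ge\bar w_t-u/H$.

**E-step.** With weights $W(t,T)=w_T$, compute the counts

$$C(x,j)=\sum_{0\le t\le T}W(t,T)\,E[I_t(x,j)\hat R(X_T)],\qquad C(x)=\sum_jC(x,j). \tag{2}$$

Writing $E_X$ for the chain started in $X$, we have equivalently

$$C(x,j)=\sum_tE[I_t(x,j)V_t(X_t)],\qquad V_t(X)=E_X\sum_{u\ge0}w_{t+u}\hat R(X_u). \tag{3}$$

**M-step.** Maximizing $\sum_{x,j}C(x,j)\log\acute\theta_x(j)$ gives $\acute\theta_x(j)=C(x,j)/C(x)$, that is,

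$$\acute\theta_x(j)-\theta_x(j)=\frac{C(x,j)-\theta_x(j)C(x)}{C(x)}. \tag{4}$$

A row with $C(x)=0$ is left unchanged. Zero entries remain zero. The **step** of row $x$ is $d_x=\|\acute\theta_x-\theta_x\|$.

### 4.1 Analysis: The Size of One Step

The proof in [9] uses the convergence rate of the chain. That rate may deteriorate during a run of EM, so we first derive a bound that does not depend on it.

**Preliminary.** When agent $i$ uses a row at time $t$, the *context* of the use consists of $s_t$ and the nodes of the other agents at time $t$. There are $n_i$ contexts. A use at time $t$ is *last up to $T$* if the row is not used in the same context at any of the times $t+1,\dots,T$. Let $L(x,j)$ and $L(x)$ be the sums (2) restricted to uses that are last up to $T$.

**Theorem 1.** *Consider any Dec-POMDP and any FSCs. Let the weights $W(t,T)\ge0$ be summable and nonincreasing in $T\ge t$. Then for every row $x$ and choice $j$,*

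$$C(x,j)-\theta_x(j)C(x)\le L(x,j),\qquad d_x\,C(x)\le L(x). \tag{5}$$

*For a horizon prior and a row of agent $i$, this gives*

$$d_x\,C(x)\le n_iJ. \tag{6}$$

*Proof.* Fix a context $z$. Within each time step, let agent $i$ draw its node last and its action first, which does not change the process. A use of $x$ in context $z$ is then known just before the choice is drawn. From that moment, the joint law of the choice, the current and later rewards, and the later uses depends only on $(x,z)$.

Let $E_z$ denote this law, with the use placed at time 0. Let $j_0$ be the choice, $Y_u$ the reward at time $u$, and $\sigma\in\{1,2,\dots,\infty\}$ the time of the next use of $x$ in context $z$. Fix $t$ and put

$$v_u=W(t,t+u),\qquad F(k)=\sum_{u\ge0}v_{k+u}E_zY_u,\qquad F(\infty)=0.$$

Since $v$ is nonincreasing and rewards are nonnegative, $F(k)\le F(0)$. The process restarts at time $\sigma$, so

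$$\begin{aligned}E_z\Big[1_{j_0=j}\sum_uv_uY_u\Big]&=E_z\Big[1_{j_0=j}\Big(\sum_{u<\sigma}v_uY_u+F(\sigma)\Big)\Big]\\&\le E_z\Big[1_{j_0=j}\sum_{u<\sigma}v_uY_u\Big]+\theta_x(j)F(0).\end{aligned}$$

Multiply by the probability that $x$ is used in context $z$ at time $t$, and sum over $t$ and $z$. The result is $C(x,j)\le L(x,j)+\theta_x(j)C(x)$. Summing over the choices whose probability increases gives $d_xC(x)\le L(x)$.

For each $T$, a trajectory has at most one last use per context. Hence $L(x)\le n_iJ$ when $W(t,T)=w_T$. ∎

The ratio $C(x)/J$ is the posterior expected number of uses of $x$. A row can therefore move appreciably only if it is rarely used. The factor $n_i$ in (6) cannot be reduced (Example 1). For action rows we obtain a fully explicit bound.

**Corollary 1.** *Suppose $J>0$ and all FSC transition probabilities of agent $i$ are at least $\varepsilon>0$. For every horizon prior, each action row $x$ of agent $i$ satisfies*

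$$d_x\le\frac{6n|O_i|}{\varepsilon JH}.$$

*Proof.* Let $x=(i,q)$, and let $y$ range over the $|Q_i||O_i|$ transition rows of agent $i$. By (6), $C(y,q)\ge\varepsilon C(y)-n_iJ$. Also $\sum_yC(y)=J\,E[T\mid r=1]$.

The posterior probabilities of $T$ are at most $1/(HJ)$. Adding an independent uniform variable on $[0,1]$ to $T$ gives a density on $[0,\infty)$ with the same bound, and hence with mean at least $HJ/2$. So $E[T\mid r=1]\ge HJ/2-1$.

Since $C(x)\ge\sum_yC(y,q)$, we get $\varepsilon HJ/2\le C(x)/J+n|O_i|+1$. Multiplying by $d_x\le1$ and using (6) yields $d_x\varepsilon HJ/2\le3n|O_i|$. ∎

### 4.2 Analysis: Which Updates Are Stuck

We now fix $\theta$, use the uniform prior, and let $H\to\infty$. A row is *stuck* if $d_x\to0$.

**Preliminary.** Let $P$ be the transition matrix on $\Gamma$. Its Cesàro limit $P^*$ exists, $PP^*=P^*P=P^*P^*=P^*$, and $I-P+P^*$ is invertible [11, Appendix A]. Put $g=P^*\hat R$ and $h=(I-P+P^*)^{-1}(\hat R-g)$. Then $P^*h=0$ and $\hat R=g+h-Ph$, so

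$$\sum_{u<k}P^u\hat R=kg+h-P^kh. \tag{7}$$

While the support of $\theta$ is fixed, $P^*$, $g$ and $h$ are smooth in $\theta$, because absorption and stationary probabilities solve nonsingular linear systems. We have $g(X)>0$ exactly when $X$ is live.

Let $\pi$ be the Cesàro limit of the law of $X_t$. Let $\nu(X)$ be the expected number of visits to a transient $X$, and set $\nu=0$ on recurrent classes. If $X$ is not live, its total reward $\rho(X)=E_X\sum_u\hat R(X_u)$ is finite. Finally, $\partial_{x,j}$ denotes the derivative at $\eta=0$ when $\theta_x(j)$ is multiplied by $e^\eta$ and the row is renormalized.

**Theorem 2.** *For any Dec-POMDP and any FSCs, the following hold under the uniform prior as $H\to\infty$.*

*(a) If $x$ is persistent, then $\mu_x=\sum_{X\text{ uses }x}\pi(X)g(X)>0$ and*
$$H\big(\acute\theta_x(j)-\theta_x(j)\big)\to2\,\partial_{x,j}\bar J/\mu_x.$$

*(b) If $x$ is live but not persistent, then $\phi_x=\sum_{X\text{ uses }x}\nu(X)g(X)>0$ and*
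$$\acute\theta_x(j)-\theta_x(j)\to\partial_{x,j}\bar J/\phi_x.$$

*(c) If $x$ is not live, put $\psi_j=\sum_{X\text{ uses }(x,j)}\nu(X)\rho(X)$. If all $\psi_j$ vanish, the row is unchanged. Otherwise $\acute\theta_x(j)\to\psi_j/\sum_{j'}\psi_{j'}$.*

*In particular, a live row $x$ is stuck if and only if it is persistent or $\partial_{x,j}\bar J=0$ for all $j$.*

*Proof.* We first treat the numerator of (4). The derivative $\partial_{x,j}$ of the log probability of $(X_0,\dots,X_T)$ is
$$M_T=\sum_{t\le T}\big(I_t(x,j)-\theta_x(j)I_t(x)\big).$$
Hence the numerator equals $\partial_{x,j}J$. By (7), $J=\bar J+(Eh(X_0)-Eh(X_H))/H$. Moreover,
$$\partial_{x,j}Eh(X_T)=E[(\partial_{x,j}h)(X_T)]+E[h(X_T)M_T].$$
By (1), $M_T$ is a martingale with $EM_T^2\le T+1$. The Cauchy-Schwarz inequality gives

$$C(x,j)-\theta_x(j)C(x)=\partial_{x,j}\bar J+O(H^{-1/2}), \tag{8}$$

locally uniformly over FSCs with the same support.

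For the denominator, (7) gives $V_t(X)=\frac{H-t}{H}g(X)+O(1/H)$, uniformly for $t<H$.

(a) We have $C(x)=\sum_{t<H}\frac{H-t}{H}E[I_t(x)g(X_t)]+O(1)$. The expectations have Cesàro limit $\mu_x$, so summation by parts gives $C(x)/H\to\mu_x/2$. Both $\pi$ and $g$ are positive on a rewarding class, so $\mu_x>0$.

(b) Every recurrent configuration that uses $x$ has $V_t=0$. Only transient configurations contribute to (3), and dominated convergence gives $C(x)\to\phi_x$. One of these configurations is live, so $\phi_x>0$.

(c) For every $X$ that uses $x$, $HV_t(X)$ increases to $\rho(X)$. Hence $HC(x,j)$ increases to $\psi_j$. ∎

Being stuck is thus no sign of local optimality. A persistent row is stuck even where the gradient of the average reward is nonzero, and its step is then of order exactly $1/H$.

### 4.3 Analysis: How Long EM Stays Stuck

Theorem 2 cannot simply be iterated. The rows in case (b) can move quickly and make a rewarding class very unlikely. The rows of that class are then rarely used and can start to move. The main theorem says how soon this can happen.

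**Preliminary.** Let $\theta^0,\theta^1,\dots$ be the EM iterates. From here on, $\Gamma$ and the terms rewarding, live and persistent refer to $\theta^0$. Define

$$\Delta_K=\max_{k\le K}\ \max_{x\text{ persistent}}\|\theta^k_x-\theta^0_x\|.$$

**Theorem 3.** *Fix a Dec-POMDP and initial FSCs $\theta^0$ with at least one rewarding class. There are constants $c,D,H_0>0$, depending only on these, such that the following hold for every horizon prior with $H\ge H_0$.*

*(a) If $\theta^0$ is fully stochastic, or there is only one recurrent class, then $\Delta_K\le DK/H$ for all $K$.*

*(b) If every recurrent class is rewarding, then $\Delta_K\le H^{-1/2}$ for $K\le c\log H$.*

*(c) In all cases, $\Delta_K\le H^{-1/2}$ for $K\le c\log\log H$.*

*The three time scales are optimal. Each case contains a fixed instance in which, under the uniform prior, $\Delta_K\ge1/10$ for some $K=O(H)$, $O(\log H)$ and $O(\log\log H)$, respectively.*

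The proof needs lower bounds on the counts. Let $m$ be the number of configurations in $\Gamma$, and $\delta_0$ the smallest positive entry of $\theta^0$. Let $\kappa$ be the smallest positive number of the form $b_0(s)$ or $P(s'|s,\boldsymbol a)P(\boldsymbol o|s',\boldsymbol a)$. We consider only FSCs $\theta$ whose support lies within that of $\theta^0$, so their chains move along edges of $\Gamma$. Let $\delta(\theta)$ be the smallest value that $\theta$ gives to a live entry, and put

$$\lambda=\lambda(\theta)=\big(\kappa\,\delta(\theta)^{2N}\big)^m,\qquad\lambda_0=\big(\kappa(\delta_0/2)^{2N}\big)^m.$$

A configuration uses at most $2N$ entries, and predecessors of live configurations are live. Hence a path of at most $m$ configurations that ends in a live configuration has probability at least $\lambda$. This holds conditionally on its first configuration, and unconditionally for a path from the start.

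Call $\theta$ **close** if each persistent row is within $\delta_0/2$ of its initial value. Rewarding classes use only persistent rows. So for close $\theta$, a path of at most $m$ configurations inside such a class has conditional probability at least $\lambda_0$.

**Lemma 2.** *There are $c_1,c_2,c_3\in(0,1]$ such that, for $H\ge12m$ and close $\theta$:*

1. *$V_t(X)\ge c_1\bar w_{t+m}$ for every $X$ in a rewarding class.*
2. *If $x$ is used in the rewarding class $B$, then $C(x)\ge c_2H\,P(X_m\in B)\ge c_2H\lambda$.*
3. *Every live entry has $C(x,j)\ge c_3\lambda^2$.*

*Proof.* Let $r_0$ be the smallest positive value of $\hat R$. Inside a rewarding class, each block of $m$ consecutive times has expected total reward at least $\lambda_0r_0$. Each weight in a block is at least the mean weight of the next block. Summing over blocks gives item 1 with $c_1=\lambda_0r_0/m$.

The interval $[m,H/2-m]$ contains at least $H/(4m)$ disjoint blocks. Given $X_m\in B$, each block contains a use of $x$ with probability at least $\lambda_0$, and $V_t\ge c_1/2$ throughout the interval. By (3), item 2 holds with $c_2=c_1\lambda_0/(8m)$. Its last inequality follows from a shortest path to $B$.

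For item 3, follow a shortest path to a live configuration that uses $(x,j)$, and then a shortest path to a rewarding class. This has probability at least $\lambda^2$ and takes at most $2m$ steps. Since $\bar w_{3m}\ge1/2$, item 1 gives the claim with $c_3=c_1/2$. ∎

*Proof of Theorem 3.* The constants $c_4,D_1,D_2$ below depend only on the problem and $\theta^0$. By (6) and Lemma 2, for close $\theta$ a row used in the rewarding class $B$ satisfies

$$d_x\le\frac{n}{c_2H\,P(X_m\in B)}\le\frac{n}{c_2H\lambda}. \tag{9}$$

**(a), fully stochastic FSCs.** Let $\theta$ be close. By Lemma 1 all action rows are persistent, so every action has probability at least $\delta_0/2$ in every node. Take a shortest path from the start to a rewarding class $B$. Whatever the transition rows are, the world states follow this path with probability at least $\lambda_0$. By Lemma 1 the next configuration is then in $B$. Thus $P(X_m\in B)\ge\lambda_0$, and (9) gives $d_x\le D_1/H$ for all persistent rows.

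By induction, the iterates are close and $\Delta_K\le D_1K/H$ for $K\le\delta_0H/(2D_1)$. For larger $K$ we have $\Delta_K\le1\le(2D_1/\delta_0)K/H$.

**(a), one recurrent class.** All configurations are now live. Suppose *every* row is within $\delta_0/2$ of its initial value, so that $\lambda\ge\lambda_0$. We show that every row has step $O(1/H)$, after which the same induction applies to all rows.

Persistent rows are covered by (9), and rows not used in $\Gamma$ never change. Let $x$ be any other row. Fix a recurrent configuration $X^*$ with hitting time $\tau^*$. Each block of $m$ times contains a visit to $X^*$ with conditional probability at least $\lambda_0$, so $E_X\tau^*\le m/\lambda_0$. We have

$$V_t(X)-V_t(X^*)=E_X\sum_{u<\tau^*}w_{t+u}\hat R(X_u)-E_X\big[V_t(X^*)-V_{t+\tau^*}(X^*)\big].$$

Both terms on the right lie in $[0,E_X\tau^*/H]$. For the second term, use $\sum_u(w_{t+u}-w_{t+k+u})\le k/H$, where all summands are nonnegative. By (1) and (3),

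$$C(x,j)-\theta_x(j)C(x)=\sum_tE\Big[\big(I_t(x,j)-\theta_x(j)I_t(x)\big)\big(V_t(X_t)-V_t(X^*)\big)\Big].$$

Row $x$ is used only before $\tau^*$, so this sum has absolute value at most $(m/\lambda_0)^2/H$. Lemma 2 gives $C(x)\ge c_3\lambda_0^2$. Hence $d_x=O(1/H)$.

**Common part of (b) and (c).** Call $\theta$ *good* if it is close and $\lambda(\theta)\ge H^{-1/4}$. For large $H$, $\theta^0$ is good. If $\theta^0,\dots,\theta^{K-1}$ are good and $K\le\log H$, then (9) gives, for large $H$,

$$\Delta_K\le(n/c_2)H^{-3/4}\log H\le H^{-1/2}\le\delta_0/2.$$

So $\theta^K$ is close. To complete the induction we must show that $\lambda(\theta^K)\ge H^{-1/4}$ in the stated range of $K$.

**(b).** All configurations are live. Let $\theta$ be good, and let $\tau$ be the time of entry into a recurrent class. Then $E_X\tau\le m/\lambda$, and Lemma 2 gives, for every $X$,

$$V_t(X)\ge c_1E_X\bar w_{t+\tau+m}\ge c_1\Big(\bar w_t-\frac{2m}{\lambda H}\Big).$$

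Let $x$ be live and not persistent, and put $U=\sum_t\bar w_tEI_t(x)$. Since $V_t\le\bar w_t$, we have $C(x)\le U$. A shortest path to a use of $x$ gives $U\ge\lambda/2$. The row is used only before $\tau$, so $\sum_tEI_t(x)\le m/\lambda$. By (1) and (3),

$$C(x,j)\ge c_1\theta_x(j)\Big(U-\frac{2m^2}{\lambda^2H}\Big)\ge\frac{c_1}{2}\theta_x(j)\,U.$$

The last inequality holds for large $H$ because $\lambda\ge H^{-1/4}$. Thus $\acute\theta_x(j)\ge c_1\theta_x(j)/2$. The live entries of persistent rows remain at least $\delta_0/2$. It follows that $\delta(\theta^K)\ge(\delta_0/2)(c_1/2)^K$, and so $\lambda(\theta^K)\ge H^{-1/4}$ for $K\le c\log H$, if $c$ is small and $H$ is large.

**(c).** Let $\theta$ be good and let $(x,j)$ be live. By (6),
$$\theta_x(j)-\acute\theta_x(j)\le\frac n{C(x)}=\frac{n\,\acute\theta_x(j)}{C(x,j)}.$$
Rearranging and using Lemma 2,

$$\acute\theta_x(j)\ge\theta_x(j)\frac{C(x,j)}{C(x,j)+n}\ge\delta(\theta)\frac{c_3\lambda^2}{1+n}.$$

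Hence $\delta(\acute\theta)\ge c_4\,\delta(\theta)^a$, with $a=4Nm+1$ and $c_4\in(0,1]$. Iterating gives $\log(1/\delta(\theta^K))\le D_2a^K$. For $K\le(\log\log H)/(2\log a)$ this is at most $D_2\sqrt{\log H}$, so $\lambda(\theta^K)\ge H^{-1/4}$ for large $H$.

Optimality is proved in Examples 1 and 3 of Section 5. ∎

With one recurrent class and the uniform prior, the order in (a) is attained in *every* instance where $\partial_{x,j}\bar J(\theta^0)\ne0$ for a persistent row. Indeed, the proof keeps all rows within $O(K/H)$ of $\theta^0$. Take $H$ large and $K\le c'H$, with $c'>0$ small. By (8) and $C(x)\le H$, each of the first $K$ iterations moves $\theta_x(j)$ in the same direction by at least $|\partial_{x,j}\bar J(\theta^0)|/(2H)$.

### 4.4 Separate Alpha and Beta Horizons

The theorem of [9] is proved for an update with separate forward and backward horizons $T_\alpha$ and $T_\beta$ [9, Eq. (8)]. In (2), this means $W(t,T)=1$ if $t<T_\alpha$ and $T\le t+T_\beta$, and $W(t,T)=0$ otherwise. Our argument covers that form too.

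**Corollary 2.** *Fix a Dec-POMDP and fully stochastic $\theta^0$ with at least one rewarding class. There is a constant $D$ such that the iterates with these weights satisfy $\Delta_K\le DK(1/T_\alpha+1/T_\beta)$ for all $K,T_\alpha,T_\beta\ge1$.*

*Proof.* By enlarging $D$, we may assume $T_\alpha,T_\beta\ge4m$. At most $T_\alpha+T_\beta$ values of $T$ carry weight, so $L(x)\le n(T_\alpha+T_\beta)$.

Let $\theta$ be close and let $x$ be used in the rewarding class $B$. As in case (a), $P(X_m\in B)\ge\lambda_0$. The block argument of Lemma 2 gives $\Omega(T_\alpha)$ expected uses of $x$ in $B$ before time $T_\alpha$. Each is followed by expected reward $\Omega(T_\beta)$ within its window. So $C(x)=\Omega(T_\alpha T_\beta)$, and (5) gives $d_x=O(1/T_\alpha+1/T_\beta)$, uniformly over close $\theta$. The induction of case (a) finishes the proof. ∎

Taking $K=1$ and $T_\alpha,T_\beta\to\infty$ in any order recovers the theorem of [9] under the weaker assumptions.

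## 5 Examples

All examples have one agent, actions $\{0,1\}$, an aperiodic chain, and the uniform prior. Agents that have no effect can be added freely.

**Example 1 (combination lock).** There are $n$ world states, one observation, and one node with action row $x$. The world starts in state 1. Action 1 advances the state cyclically, and action 0 resets it to 1. The reward is 1 for action 1 in state $n$, and 0 otherwise. Put $p=\theta_x(1)\in(0,1)$.

Fix $H\ge n$ and let $p\to0$. A rewarded trajectory ends with $n$ consecutive actions 1, and the posterior concentrates on trajectories with no other action 1. Hence $C(x,1)/J\to n$, while $C(x)/J\le H$. So $d_xC(x)/J\to n$, and (6) is sharp.

For $n=1$, we have $C(x,0)=p(1-p)(H-1)/2$ and $C(x)=p(H+1)/2$. Therefore

$$1-p_K=(1-p_0)\Big(\frac{H-1}{H+1}\Big)^K.$$

From $p_0=1/2$ we get $\Delta_H\ge(1-e^{-1})/2>1/10$. This instance satisfies both hypotheses of Theorem 3(a).

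**Example 2 (a transition update that is not stuck).** The world moves from its start state to a junction. At the junction, action $a$ leads to an absorbing state with reward $(1+a)/2$. The other rewards are 0. The agent observes $o^*$ on reaching the junction, and a second observation otherwise. Nodes 1 and 2 play action 1 with probabilities $3/4$ and $1/4$. The start node is 1, and all transition rows are uniform.

All hypotheses of [9, Theorem 1] hold. The transition row for node 1 and observation $o^*$ is used exactly once. Its two choices give expected absorbing rewards $7/8$ and $5/8$. So EM changes this row from $(1/2,1/2)$ to $(7/12,5/12)$ for every $H\ge3$. The same happens with the weights of Section 4.4 when $T_\alpha,T_\beta\ge2$.

The assertion about transition updates, whose proof is omitted in [9], therefore fails under these hypotheses alone. It holds for persistent rows by Theorem 2. The formal theorem of [9], which concerns action updates, is unaffected.

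**Example 3 (early escape).** Fix $\ell\in\{1,2\}$ and let $H\ge4$. The FSC has three nodes, with action rows $x$, $y$ and $z$, all initially uniform. Each observation names a node, and the FSC moves there deterministically. The world records the first $\ell+1$ actions and emits observations so that the run proceeds as follows.

- At time 0, row $x$ chooses an action $b$.
- At times $1,\dots,\ell$, row $y$ chooses the actions. Rewards up to time $\ell$ are 0.
- If these $\ell$ actions all equal $f$, the world enters an absorbing state with reward $2^{b+f-2}$. If they differ, it enters an absorbing state with reward 0.
- In the absorbing states with $f=0$, row $x$ is used forever. In the others, row $z$ is used. These actions have no effect.

Row $x$ is persistent. For $\ell=1$, every recurrent class is rewarding.

Under the posterior, $b$, $f$ and $T$ are independent, and $T$ is uniform on $\{\ell+1,\dots,H-1\}$. Let $\omega=\theta_y(1)/\theta_y(0)$. The posterior odds of $f=1$ are $2\omega^\ell$, so $\acute\omega=2\omega^\ell$. This gives

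$$\omega_k=2^k\quad(\ell=1),\qquad\omega_k=2^{2^k-1}\quad(\ell=2).$$

Let $p=\theta_x(1)$. The posterior probability of $b=1$ is $2p/(1+p)$. The posterior expected number of later uses of $x$ is $M=(H-\ell)/(2+2\acute\omega)$, and each of them picks action 1 with probability $p$. Hence

$$\acute p-p=\frac{p(1-p)}{(1+p)(1+M)}\ge0.$$

Consider the first iteration $K$ with $\omega_K\ge H$, so that $M\le1/2$. Either $p_{K-1}\ge3/5$ already, or $p_{K-1}\in[1/2,3/5]$ and the step is at least $0.24/(1.6\cdot1.5)=1/10$. In both cases $\Delta_K\ge1/10$, where

$$K=\lceil\log_2H\rceil\quad(\ell=1),\qquad K=\lceil\log_2(1+\log_2H)\rceil\quad(\ell=2).$$

This proves that cases (b) and (c) of Theorem 3 are optimal.

## 6 Conclusions

In every finite Dec-POMDP, the EM step of an FSC distribution used in a reachable rewarding class vanishes as the horizon grows. Periodicity plays no role in this. Full stochasticity and reward in every class govern how long the effect is guaranteed to last, with optimal time scales $H$ and $\log H$, against $\log\log H$ without assumptions.

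For fully stochastic FSCs with positive scaled average reward, discounted EM needs $\Omega(1/(1-\gamma))$ iterations to change an action probability by a constant. This is consistent with the slow convergence reported in [9] for $\gamma=0.999$. The one-step bounds of Section 4.1 are explicit, but the constants in Theorem 3 depend on the instance and can be exponential in the number of configurations. We have not determined their best dependence on problem size.
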